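# Positive Curvature in the Space of Measures via an Osgood Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The box $\{|u|\le 1\}$ is flat in $L^2(\Omega)$, but Christof and Wachsmuth observed that it has positive directional curvature in the space of measures $\mathcal M(\Omega)$. We show that this effect is a consequence of integrability alone. Suppose that $\int_\Omega\Phi(|u|)$ is bounded on a closed admissible set, where $\Phi$ is a Young function with $\int^\infty \mathrm ds/\Phi(s)<\infty$. Then every lower semicontinuous objective that is bounded below acquires a minimizer with quadratic growth in $L^1(\Omega)$ under a suitable, arbitrarily small linear perturbation from $C_0(\Omega)$. This condition is exact. A closed, bounded, convex, rearrangement invariant subset of $L^1(\Omega)$ that admits no such bound contains a compact convex set whose curvature functional is nowhere coercive. An example is the unit ball of $L\log L$. The necessity rests on a criterion that holds in every Banach space.

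## 1. Introduction

This paper determines how much integrability is needed to force a set of controls to be curved in $\mathcal M(\Omega)$. Curvature is measured by the directional curvature functional $Q_C^{x,\varphi}$ of Christof and Wachsmuth [3], which is attached to a set $C$, a point $x\in C$ and an inner normal $\varphi$.

By positive curvature we mean an estimate $Q_C^{x,\varphi}(h)\ge c\|h\|^2$ with $c>0$. It holds, in particular, if the linear functional $\varphi$ grows quadratically on $C$ away from $x$. In a Hilbert space, every non-empty closed bounded convex set has such points: it suffices to touch the set with an enclosing ball. This argument is not available in $\mathcal M(\Omega)$, whose balls are not even strictly convex. Moreover, the normal now has to belong to the predual $C_0(\Omega)$.

Nevertheless, it is shown in [3, Remark 6.5], building on [2], that the box $L^\infty(\Omega,[-1,1])$ is positively curved in $\mathcal M(\Omega)$ for suitable continuous normals. This is what makes no-gap second-order conditions for bang-bang controls possible. The proof uses the pointwise form of the constraint, as does the extension to integral functionals in [12]. This leads to our question. *Does the curvature come from the shape of the box, or is every reasonable admissible set positively curved somewhere?*

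It turns out that the shape plays no role. Every closed convex set on which $\int_\Omega\Phi(|u|)$ is bounded is positively curved for a dense set of continuous normals, provided that the Young function $\Phi$ satisfies the Osgood condition
$$\int_0^\infty\frac{\mathrm ds}{1+\Phi(s)}<\infty. \tag{O}$$
If (O) fails, there is a compact convex set with such a bound that is curved nowhere. Thus a bound in $L\log^{1+\varepsilon}L$ suffices and a bound in $L\log L$ does not. More generally, a rearrangement invariant bound suffices if and only if it implies a bound in the Lorentz space $L^{1,1/2}$. One may regard this as a second-order counterpart of the theorem of de la Vallée-Poussin.

The closest earlier results are the following. Stegall's principle [11] produces minimizers by small linear perturbations, but gives no rate of growth. Domínguez Corella and Wachsmuth [4] used it to show that affine control problems have strict bang-bang minimizers for generic perturbations in $L^\infty$. Quadratic growth for a dense set of perturbations is classical in spaces with a modulus of convexity of power type 2; see Fabian [5] and Borwein and Preiss [1]. For subsets of $L^p$, $1<p\le2$, these results give perturbations in $L^{p'}$, which cannot serve as normals in $\mathcal M(\Omega)$. A converse was recently obtained by Wang [13, Proposition 3.1]: if all continuous convex functions on a Banach space admit quadratic upper estimates on a dense set, then the space has an equivalent 2-uniformly smooth norm. Results of this type concern the space as a whole. In $\mathcal M(\Omega)$, where no such renorming exists, they cannot separate the good sets from the bad ones. For sets, *bounded* uniformly convex functions have been studied in connection with super weak compactness [10]. Our question is governed instead by *Lipschitz* strongly convex functions, and $L\log L$ shows that the difference matters.

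The paper is organized as follows.

Section 2 fixes the notation and recalls the curvature functional and Stegall's principle.

In Section 3, we attach a convexity constant $\kappa(B)$ to a bounded set $B$ and collect its elementary properties.

Section 4 treats general Banach spaces. Theorem 4.3 states that $B$ contains a nowhere curved compact convex set exactly when $\kappa(B)=0$.

Section 5 deals with $\mathcal M(\Omega)$ and contains the main results: the variational principle with continuous perturbations (Theorem 5.4) and the characterization of its range of validity (Theorem 5.7).

In Section 6, we draw the consequences for the second-order conditions of [3] and give examples. Section 7 lists some open questions.

## 2. Notation, Setting and Preliminaries

**Assumption 2.1 (Standing Assumptions).**

(i) $X$ is a real Banach space with dual $X^\star$.

(ii) $B\subset X$ is non-empty, closed, bounded, convex and symmetric.

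The set $B$ represents an a priori bound, and the admissible sets are its closed subsets. An *objective* on a closed set $C$ is a lower semicontinuous function $J:C\to(-\infty,\infty]$ that is bounded below and not identically $\infty$. We extend it by $\infty$ outside $C$ and write $J_\varphi:=J+\langle\varphi,\cdot\rangle$ for $\varphi\in X^\star$. A point $\bar x\in C$ is a *quadratic minimizer* of $J$ with constant $c>0$ if
$$J(x)\ge J(\bar x)+\frac c2\|x-\bar x\|^2\qquad\forall x\in C.$$

**Definition 2.2.** Let $C\subset X$ be closed, $x\in C$ and $\varphi\in X^\star$. For $h\in X$, set
$$\widehat Q_C^{x,\varphi}(h):=\inf\Big\{\liminf_{k\to\infty}\frac{2\langle\varphi,h_k\rangle}{t_k}\ \Big|\ t_k\searrow0,\ h_k\to h,\ x+t_kh_k\in C\Big\}.$$
If $X=Y^\star$ and $\varphi\in Y$, we define $Q_C^{x,\varphi}(h)$ in the same way, with weak-$\star$ convergence of $h_k$.

For inner normals $\varphi$, the substitution $h_k=h+\frac12t_kr_k$ shows that $Q_C^{x,\varphi}$ is the functional of [3, Definition 3.1], extended by $+\infty$ outside the critical cone. If $x$ is a quadratic minimizer of $\langle\varphi,\cdot\rangle$ on $C$ with constant $c$, then $2\langle\varphi,h_k\rangle/t_k\ge c\|h_k\|^2$. Hence
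$$\widehat Q_C^{x,\varphi}(h)\ge Q_C^{x,\varphi}(h)\ge c\|h\|^2\qquad\forall h\in X, \tag{2.1}$$
where the middle term is omitted if it is not defined. We state our negative results for the larger functional $\widehat Q$ and for all $\varphi\in X^\star$, so that they hold for $Q$ as well.

**Definition 2.3.** Let $C\subset X$ be non-empty, closed and convex. We call $(x,\varphi)\in C\times X^\star$ a *supporting pair* if $\varphi$ attains its minimum over $C$ at $x$. The set $C$ is *nowhere curved* if
$$\inf_{\|h\|=1}\widehat Q_C^{x,\varphi}(h)=0\qquad\text{for every supporting pair }(x,\varphi).$$

A *slice* of a set is a non-empty intersection of it with an open half-space. We use the following result; see [11] or [8, Chapter 5].

**Theorem 2.4 (Stegall's Principle).** *Suppose that every non-empty subset of $B$ has slices of arbitrarily small diameter. Then, for every objective $J$ on $B$ and every $\varepsilon>0$, there is a $q\in X^\star$ with $\|q\|\le\varepsilon$ such that $J_q$ attains its minimum.*

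The theorem is usually stated for real-valued $J$. The above version follows by applying it to $\min(J,\inf J+1)$ with $\varepsilon\operatorname{diam}B<1$.

## 3. The Convexity Constant of a Set

**Definition 3.1.** Let $c\ge0$. A function $\Psi:B\to\mathbb R$ is *$c$-convex* if
$$\Psi(\tau x+(1-\tau)z)\le\tau\Psi(x)+(1-\tau)\Psi(z)-\frac c2\tau(1-\tau)\|x-z\|^2$$
for all $x,z\in B$ and $\tau\in[0,1]$. We denote by $\kappa(B)\in[0,\infty]$ the supremum of all $c$ for which a 1-Lipschitz $c$-convex function on $B$ exists.

Such a function extends to a 1-Lipschitz convex function on $X$ by infimal convolution with the norm. Hence, for every $x\in B$, there is a subgradient $p\in X^\star$ with $\|p\|\le1$, and $c$-convexity gives
$$\Psi(z)\ge\Psi(x)+\langle p,z-x\rangle+\frac c2\|z-x\|^2\qquad\forall z\in B. \tag{3.1}$$
Conversely, a function that satisfies an inequality of the form (3.1) at every $x\in B$ is $c$-convex.

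**Lemma 3.2.**

(i) *If $\kappa(B)>0$, then $B$ satisfies the hypothesis of Theorem 2.4.*

(ii) *If $\kappa(B)=0$, $\eta>0$ and $\ell_1,\dots,\ell_m\in X^\star$, then there is a finite-dimensional subspace $E\subset\bigcap_i\ker\ell_i$ with $\kappa(B\cap E)<\eta$.*

*Proof.* (i) Let $\Psi$ be 1-Lipschitz and $c$-convex with $c>0$. Given a non-empty $A\subset B$ and $\eta>0$, choose $x\in A$ with $\Psi(x)>\sup_A\Psi-\eta$, and let $p$ be as in (3.1). Every $z\in A$ with $\langle p,z-x\rangle>-\eta$ then satisfies $\|z-x\|^2\le4\eta/c$.

(ii) We first show that $\kappa(B\cap\ker\ell)=0$ for every $\ell\in X^\star$. This is trivial if $\ell$ vanishes on $B$. Otherwise, after scaling $\ell$, there is an $e\in B$ with $\langle\ell,e\rangle=1$, and $|\ell|\le2$ on $B$. The operator $Tx:=(x-\langle\ell,x\rangle e)/3$ maps $B$ into $B\cap\ker\ell$, and
$$\|x\|\le3\|Tx\|+\|e\|\,|\langle\ell,x\rangle|\qquad\forall x\in X.$$
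If $\Psi$ were Lipschitz and $c$-convex on $B\cap\ker\ell$ with $c>0$, then $x\mapsto\Psi(Tx)+\langle\ell,x\rangle^2$ would be Lipschitz and $c'$-convex on $B$ for some $c'>0$. This is impossible.

By induction, $\kappa(B\cap Z)=0$ for $Z:=\bigcap_i\ker\ell_i$. Suppose that $\kappa(B\cap E)\ge\eta$ for all finite-dimensional $E\subset Z$. Choose 1-Lipschitz $\frac\eta2$-convex functions $\Psi_E$ on $B\cap E$ with $\Psi_E(0)=0$, and extend them by zero to $B\cap Z$. Since $|\Psi_E(x)|\le\|x\|$, the net $(\Psi_E)$, directed by inclusion, has a pointwise convergent subnet. Its limit is 1-Lipschitz and $\frac\eta2$-convex on $B\cap Z$, a contradiction. ∎

## 4. A Necessary and Sufficient Condition for the Existence of Curved Points

The condition $\kappa(B)=0$ says that every Lipschitz convex function on $B$ is almost flat *somewhere*. To build a nowhere curved set, we need a single function whose conjugate has large second derivatives *everywhere* in the unit ball. We obtain it from an additive eigenvalue problem, a standard tool of ergodic control and nonlinear Perron–Frobenius theory, cf. [6]. The idea of constructing convex functions by optimizing over martingale steps goes back to Pisier [9].

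**Lemma 4.1.** *Let $X$ be finite-dimensional, $L>0$ and $\kappa(B)<1/(7L)$. Then there is a 1-Lipschitz function $f:B\to\mathbb R$ with $f(0)=0$ such that*
$$G(\psi):=\max_{x\in B}\big(\langle\psi,x\rangle-f(x)\big)$$
*has the following property. For every $\psi\in X^\star$ with $\|\psi\|<1$, there is a $v\in X^\star$ with $\|v\|\le1$ and*
$$\liminf_{s\to0}\frac{G(\psi+sv)+G(\psi-sv)-2G(\psi)}{s^2}\ge L. \tag{4.1}$$

*Proof.* **Step 1 (An Eigenvalue Problem).** Let $U$ be the closed unit ball of $X^\star$ and $\sigma(\psi):=\max_{x\in B}\langle\psi,x\rangle$. Let $\mathcal G$ be the set of convex functions $g:X^\star\to\mathbb R$ with $g(\psi)-g(\psi')\le\sigma(\psi-\psi')$ for all $\psi,\psi'$. For $g\in\mathcal G$, define
$$f_g(x):=\max_{\psi\in U}\big(\langle\psi,x\rangle-g(\psi)\big),\qquad \Pi g(\psi):=\max_{x\in B}\big(\langle\psi,x\rangle-f_g(x)\big).$$
Then $f_g$ is 1-Lipschitz and $\Pi g\in\mathcal G$. By the minimax theorem,
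$$\Pi g(\psi)=\min_{\psi'\in U}\big(g(\psi')+\sigma(\psi-\psi')\big).$$
Thus $\Pi g\ge g$, with equality on $U$, and $\Pi\Pi g=\Pi g$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. For $v\in X^\star$ and $\delta>0$, put
$$H_vg(\psi):=\int_{\mathbb R}g(\psi+sv)\,\mathrm d\gamma(s),\qquad S_\delta g:=\max_{\|v\|\le\delta}H_vg.$$
These operators also map $\mathcal G$ into itself.

The set $\mathcal G_0:=\{g\in\mathcal G\mid g(0)=0\}$ is convex, and it is compact for locally uniform convergence by the Arzelà–Ascoli theorem. On $\mathcal G_0$, the operators $H_v$ and $S_\delta$ are continuous by dominated convergence, and we have $|\Pi g-\Pi g'|\le\sup_U|g-g'|$ on $\mathcal G$. By the Schauder–Tychonoff theorem, the map $g\mapsto\Pi S_\delta g-\Pi S_\delta g(0)$ has a fixed point $g_\delta\in\mathcal G_0$. Hence $\Pi S_\delta g_\delta=g_\delta+\lambda_\delta$ for some $\lambda_\delta\in\mathbb R$. The properties of $\Pi$ yield
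$$\Pi g_\delta=g_\delta,\qquad S_\delta g_\delta\le g_\delta+\lambda_\delta\ \text{ on }X^\star,\qquad S_\delta g_\delta=g_\delta+\lambda_\delta\ \text{ on }U. \tag{4.2}$$

**Step 2 (Some Eigenvalue Is Large).** We claim that $\lambda_\delta>L\delta^2/2$ for some $\delta>0$. Suppose not. For $v\ne0$ and $n:=\lceil\|v\|^2/\delta^2\rceil$, the identity $H_v=(H_{v/\sqrt n})^n$ and (4.2) give
$$H_vg_\delta\le g_\delta+\tfrac L2(\|v\|^2+\delta^2).$$
Letting $\delta\to0$ along a subsequence, we find a $g\in\mathcal G_0$ with $\Pi g=g$ and $H_vg\le g+\frac L2\|v\|^2$ for all $v$.

Fix $x\in B$, and choose $\psi\in U$ with $f_g(x)=\langle\psi,x\rangle-g(\psi)$. Since $g=\Pi g$,
$$g(\psi+v)\ge\langle\psi+v,z\rangle-f_g(z)\qquad\forall v\in X^\star,\ z\in B. \tag{4.3}$$
Taking $z=x$, we see that the convex function $\beta(s):=g(\psi+sv)-g(\psi)-s\langle v,x\rangle$ is non-negative. It vanishes at $0$, so it is non-decreasing on $[0,\infty)$. As $\gamma([1,\infty))>1/7$, it follows that
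$$\beta(1)\le7\int\beta\,\mathrm d\gamma\le\frac{7L}2\|v\|^2.$$
Inserting this into (4.3) gives
$$f_g(z)\ge f_g(x)+\langle\psi,z-x\rangle+\langle v,z-x\rangle-\frac{7L}2\|v\|^2.$$
Maximizing over $v$, we obtain (3.1) for $f_g$ with $c=1/(7L)$. This contradicts $\kappa(B)<1/(7L)$.

**Step 3 (Passage to Second Derivatives).** Fix $\delta$ with $\lambda:=\lambda_\delta>L\delta^2/2$, write $g:=g_\delta$, and set
$$\hat g:=\max_{\|v\|\le\delta,\ 0\le t\le1}\big(H_{\sqrt t\,v}\,g-t\lambda\big)\in\mathcal G.$$
Let $\psi\in U$. The maximum defining $\hat g(\psi)$ is attained at some $(v,t)$ with $t>0$. Indeed, by (4.2), the value $g(\psi)$ belonging to $t=0$ is also attained with $t=1$.

The function $W(\tau,s):=H_{\sqrt\tau\,v}\,g(\psi+sv)$ is smooth for $\tau>0$ and solves $\partial_\tau W=\frac12\partial_s^2W$. Since $t$ maximizes $W(\tau,0)-\tau\lambda$ on $[0,t]$, we have $\partial_\tau W(t,0)\ge\lambda$. Therefore $\partial_s^2W(t,0)>L\delta^2$. Moreover,
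$$\hat g(\psi+sv)\ge W(t,s)-t\lambda\qquad\forall s\in\mathbb R,$$
with equality at $s=0$. Thus $\hat g$ satisfies (4.1) in the direction $v/\delta$.

Finally, take $f:=f_{\hat g}-f_{\hat g}(0)$. Then $G$ differs from $\Pi\hat g$ by a constant, and $\Pi\hat g=\hat g$ on $U$. ∎

We now turn the graphs of such functions into convex sets and add them up. The summation is a condensation of singularities, which is also used for functions in [13].

**Proposition 4.2.** *Let $\kappa(B)=0$, and let $Y\subset X^\star$ be a separable subspace. Then there is a non-empty compact convex set $C\subset B$ with the following property. For every supporting pair $(\bar x,\varphi)$ of $C$, there are $h_n\in X$ with*
$$\|h_n\|=1,\qquad\widehat Q_C^{\bar x,\varphi}(h_n)\to0.$$
*If $\varphi\in Y$, they can be chosen such that $\langle y,h_n\rangle\to0$ for all $y\in Y$.*

*Proof.* By Lemma 3.2(ii), there is a separable closed subspace $X_0$ with $\kappa(B\cap X_0)=0$. We may therefore assume that $B$ is separable. Note that $B\neq\{0\}$, because $\kappa(\{0\})=\infty$.

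Let $(y_i)$ be dense in $Y$. Let $(e_n)$ be a dense sequence in $B\setminus\{0\}$ in which every term is repeated infinitely often. Choose $\ell_n\in X^\star$ with $\langle\ell_n,e_n\rangle=1$ and $\|\ell_n\|=1/\|e_n\|$, and put
$$R:=\sup_{x\in B}\|x\|,\qquad\varepsilon_n:=\frac{2^{-n}}{2+nR},\qquad L_n:=\frac{n^2}{\varepsilon_n}.$$
Lemma 3.2(ii) provides finite-dimensional subspaces $E_n$ on which $\ell_n,y_1,\dots,y_n$ vanish and for which $B_n:=B\cap E_n$ satisfies $\kappa(B_n)<1/(7L_n)$. Let $f_n$ and $G_n$ be given by Lemma 4.1 for $E_n$, $B_n$ and $L_n$. Define
$$K_n:=\varepsilon_n\operatorname{conv}\{nf_n(x)e_n-x\mid x\in B_n\},\qquad C:=\sum_{n=1}^\infty(K_n+\varepsilon_nB_n).$$
The $n$-th summand is a compact convex subset of $2^{-n}B$. Hence $C$ is a compact convex subset of $B$.

Let $(\bar x,\varphi)$ be a supporting pair, and write $\bar x=\sum_n(\bar z_n+\bar b_n)$ with $\bar z_n\in K_n$ and $\bar b_n\in\varepsilon_nB_n$. Varying one summand at a time gives
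$$\bar x+(K_n-\bar z_n)\subset C,\qquad\bar x+(\varepsilon_nB_n-\bar b_n)\subset C. \tag{4.4}$$
In particular, $\bar z_n$ minimizes $\varphi$ over $K_n$.

Suppose first that $\varphi$ vanishes on $B$. Since $B_n\ne\{0\}$, (4.4) yields unit vectors $h_n\in E_n$ with $\bar x+th_n\in C$ for small $t>0$. They satisfy $\widehat Q_C^{\bar x,\varphi}(h_n)=0$ and $\langle y,h_n\rangle\to0$ for all $y\in Y$.

Otherwise, some term $e$ of the sequence $(e_n)$ satisfies $a:=\langle\varphi,e\rangle>0$. From now on, we consider only the infinitely many $n$ with $e_n=e$ and $na>\|\varphi\|$. Let $v\in E_n^\star$ be the direction from (4.1) for $G_n$ at $\psi:=\varphi|_{E_n}/(na)$. If $\hat v$ is a Hahn–Banach extension of $v$, then $\tilde v:=\hat v-\langle\hat v,e\rangle\ell_n$ also extends $v$, vanishes at $e$, and has norm at most $2$. The function
$$\mu(s):=\max_{z\in K_n}\langle\varphi+s\tilde v,\bar z_n-z\rangle=\langle\varphi+s\tilde v,\bar z_n\rangle+\varepsilon_nna\,G_n\Big(\psi+\frac{sv}{na}\Big)$$
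therefore satisfies $\mu(0)=0$ and
$$\liminf_{s\to0}\frac{\mu(s)+\mu(-s)}{s^2}\ge\frac{\varepsilon_nL_n}{na}=\frac na. \tag{4.5}$$

Put $c:=5a/n$, and suppose that $\langle\varphi,z-\bar z_n\rangle\ge\frac c2\|z-\bar z_n\|^2$ for all $z\in K_n$ near $\bar z_n$. By convexity, $\bar z_n$ is then the only minimizer of $\varphi$ over $K_n$. By compactness, the maximizers in the definition of $\mu(s)$ tend to $\bar z_n$ as $s\to0$. For small $|s|$, this gives
$$\mu(s)\le\sup_{r\ge0}\Big(2|s|r-\frac c2r^2\Big)=\frac{2n}{5a}s^2,$$
which contradicts (4.5).

Hence there are points $z_k\in K_n$ with $z_k\to\bar z_n$ and
$$0\le\langle\varphi,z_k-\bar z_n\rangle<\frac c2\|z_k-\bar z_n\|^2.$$
Along a subsequence, $(z_k-\bar z_n)/\|z_k-\bar z_n\|$ converges to a unit vector $h_n\in E_n+\mathbb Re$. We have $\langle\varphi,h_n\rangle=0$, and (4.4) shows that $0\le\widehat Q_C^{\bar x,\varphi}(h_n)\le5a/n$.

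Finally, write $h_n=x_n+\beta_ne$ with $x_n\in E_n$. Since $\beta_n=\langle\ell_n,h_n\rangle$, we have $\|x_n\|\le2$. Thus $\langle y,x_n\rangle\to0$ for all $y\in Y$. If $\varphi\in Y$, then also $\beta_n=-\langle\varphi,x_n\rangle/a\to0$, which proves the last assertion. ∎

This gives the abstract criterion.

**Theorem 4.3 (Curvature and Lipschitz Strongly Convex Functions).** *The following are equivalent.*

(i) *$\kappa(B)>0$.*

(ii) *For every objective $J$ on $B$, the set of $\varphi$ for which $J_\varphi$ has a quadratic minimizer is dense in $X^\star$.*

(iii) *$B$ contains no nowhere curved compact convex set.*

*Proof.* Assume (i), and let $\Psi$ be 1-Lipschitz and $c$-convex with $c>0$. Let $\varphi_0\in X^\star$ and $\varepsilon>0$. By Lemma 3.2(i) and Theorem 2.4, the function $J_{\varphi_0+q}-\varepsilon\Psi$ has a minimizer $\bar x$ for some $q$ with $\|q\|\le\varepsilon$. Let $p$ be as in (3.1) at $\bar x$, and set $\varphi:=\varphi_0+q-\varepsilon p$. Then $\|\varphi-\varphi_0\|\le2\varepsilon$ and
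$$J_\varphi(x)-J_\varphi(\bar x)\ge\varepsilon\big(\Psi(x)-\Psi(\bar x)-\langle p,x-\bar x\rangle\big)\ge\frac{\varepsilon c}2\|x-\bar x\|^2\qquad\forall x\in B.$$
This proves (ii). Applying (ii) to indicator functions and using (2.1) gives (iii). By Proposition 4.2, (iii) implies (i). ∎

**Remark 4.4.**

(i) The implication from (i) to (ii) is a routine use of Stegall's principle. The substance of the theorem is the converse.

(ii) If $B$ is the unit ball, then (i) amounts to the existence of an equivalent norm with a modulus of convexity of power type 2. In this case the theorem is essentially a dual form of the results in [5, 13], and we claim no novelty for it. Below, we need it for sets with empty interior.

## 5. Curvature in the Space of Measures

We now specialize to the spaces used for bang-bang problems in [3].

**Assumption 5.1 (Setting and Notation for Sections 5 and 6).** The set $\Omega\subset\mathbb R^d$ is non-empty, open and bounded, and $|A|$ is the Lebesgue measure of $A$. We regard $L^1(\Omega)$ as a closed subspace of $\mathcal M(\Omega)=C_0(\Omega)^\star$ and write $\|\cdot\|$ for their common norm. The set $B$ is contained in $L^1(\Omega)$.

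Neither $\kappa(B)$ nor the property of being nowhere curved depends on whether the ambient space is $L^1(\Omega)$ or $\mathcal M(\Omega)$.

A *Young function* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi\not\equiv0$. For $M>0$, the set
$$B_{\Phi,M}:=\Big\{u\in L^1(\Omega)\ \Big|\ \int_\Omega\Phi(|u|)\,\mathrm d\xi\le M\Big\}$$
satisfies Assumption 2.1. The decreasing rearrangement of $u$ is
$$u^*(t):=\sup\{s\ge0\mid|\{|u|\ge s\}|\ge t\},\qquad0<t\le|\Omega|.$$
We call $B$ *rearrangement invariant* if $u\in B$, $w\in L^1(\Omega)$ and $w^*\le u^*$ imply $w\in B$. All the sets $B_{\Phi,M}$ have this property.

### 5.1. Sufficiency: Quadratic Growth by Continuous Perturbations

In this subsection, $\Phi$ satisfies (O) and $B=B_{\Phi,M}$. We abbreviate
$$I:=\int_0^\infty\frac{\mathrm ds}{1+\Phi(s)},\qquad\Lambda:=|\Omega|+M+1,\qquad|\varphi|_B:=\sup_{u,w\in B}\langle\varphi,u-w\rangle.$$
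Condition (O) forces $\Phi(s)/s\to\infty$, so $B$ is uniformly integrable. Consequently,
$$\sup_k\|\varphi_k\|_\infty<\infty\ \text{ and }\ \varphi_k\to0\text{ in measure}\quad\Longrightarrow\quad|\varphi_k|_B\to0. \tag{5.1}$$

Theorem 4.3 can only provide perturbations in $L^\infty(\Omega)$. If such a perturbation is replaced by a continuous approximation, quadratic growth may be lost. The main point is that it can be restored by an arbitrarily small correction, *with almost the same constant*. To this end, we use Bregman distances that are adapted to the previous minimizers.

By a *weight* we mean a function
$$\rho(\xi,s)=1+\Phi(|s|)+\sum_{i=1}^mN_i|s-w_i(\xi)|,\qquad(\xi,s)\in\Omega\times\mathbb R,$$
with given $m\ge0$, $N_i>0$ and $w_i\in B$. The weight with $m=0$ is denoted by $\rho_0$. For $u,w\in B$, put
$$r_\rho(u):=\sum_{i=1}^mN_i\|u-w_i\|,\qquad p_\rho(u,w)(\xi):=\int_{w(\xi)}^{u(\xi)}\frac{\mathrm ds}{\rho(\xi,s)},$$
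$$D_\rho(u,w):=\int_\Omega\int_{w(\xi)}^{u(\xi)}\frac{u(\xi)-s}{\rho(\xi,s)}\,\mathrm ds\,\mathrm d\xi.$$

**Lemma 5.2.** *We have $|p_\rho(u,w)|\le\min(2I,|u-w|)$. The function $D_\rho(\cdot,w)$ is $2I$-Lipschitz, and $D_{\rho'}\le D_\rho$ whenever $\rho'\ge\rho$. Moreover, for all $u,w,w'\in B$,*
$$D_\rho(u,w)-D_\rho(w',w)-\langle p_\rho(w',w),u-w'\rangle=D_\rho(u,w'), \tag{5.2}$$
$$D_\rho(u,w)\ge\frac{\|u-w\|^2}{2\Lambda}\qquad\text{if }r_\rho(u)\le1\text{ and }r_\rho(w)\le1. \tag{5.3}$$

*Proof.* The bound on $p_\rho$ follows from $\rho\ge1+\Phi(|s|)$. It implies the Lipschitz estimate, because $p_\rho(u,w)(\xi)$ is the derivative of the inner integral in $D_\rho$ with respect to $u(\xi)$. Splitting this integral at $w'(\xi)$ gives (5.2). With $u_\tau:=w+\tau(u-w)\in B$, we have
$$D_\rho(u,w)=\int_0^1(1-\tau)\int_\Omega\frac{(u-w)^2}{\rho(\xi,u_\tau)}\,\mathrm d\xi\,\mathrm d\tau,$$
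which shows the monotonicity in $\rho$. Under the assumptions of (5.3), the convexity of $r_\rho$ yields $\int_\Omega\rho(\xi,u_\tau)\,\mathrm d\xi\le\Lambda$. Now (5.3) follows from the Cauchy–Schwarz inequality, as in the usual proof of Pinsker's inequality. ∎

In particular, $D_{\rho_0}(\cdot,0)$ is Lipschitz and $\frac1\Lambda$-convex. Thus $\kappa(B)>0$, and Theorem 2.4 applies with $X=L^1(\Omega)$.

Fix an objective $J$ on $B$, and let $\theta>0$. We call $(\varphi,\bar u)\in L^\infty(\Omega)\times B$ a *$\theta$-pair* if there is a weight $\rho$ with $r_\rho(\bar u)<1$ and
$$J_\varphi(u)\ge J_\varphi(\bar u)+\theta\max\Big(D_\rho(u,\bar u),\frac{\|u-\bar u\|^2}{2\Lambda}\Big)\qquad\forall u\in B. \tag{5.4}$$
Note that this forces $J(\bar u)<\infty$.

**Lemma 5.3 (Restoration of Quadratic Growth).** *Let $(\varphi,\bar u)$ be a $\theta$-pair, $0<\theta'<\theta$ and $a>0$. Let $\varphi_k\in L^\infty(\Omega)$ satisfy $|\varphi_k-\varphi|_B\to0$. Then, for all large $k$, there is a $\theta'$-pair $(\varphi_k',u_k)$ with*
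$$\|\varphi_k'-\varphi_k\|_\infty\le a,\qquad\|u_k-\bar u\|\le a.$$

*Proof.* Let $\rho$ be as in (5.4), and put $\rho'(\xi,s):=\rho(\xi,s)+N|s-\bar u(\xi)|$. For every $S>0$,
$$\int_{\mathbb R}\frac{\mathrm ds}{\rho'(\xi,s)}\le2\int_S^\infty\frac{\mathrm ds}{1+\Phi(s)}+\frac{2\log(1+NS)}N.$$
Choosing first $S$ and then $N$ large, we achieve $\theta'\|p_{\rho'}(u,w)\|_\infty\le a/2$ for all $u,w\in B$. Since $r_{\rho'}(\bar u)=r_\rho(\bar u)<1$, there is a $\delta>0$ such that
$$r_{\rho'}(u)<1\qquad\text{whenever }\|u-\bar u\|\le\delta. \tag{5.5}$$

By Theorem 2.4, there are $q_k\in L^\infty(\Omega)$ with $\|q_k\|_\infty\le\min(a/2,1/k)$ such that $J_{\varphi_k+q_k}-\theta'D_{\rho'}(\cdot,\bar u)$ has a minimizer $u_k\in B$. We compare $u_k$ with $\bar u$ and use (5.4) together with $D_{\rho'}\le D_\rho$. This gives
$$(\theta-\theta')\frac{\|u_k-\bar u\|^2}{2\Lambda}\le J_\varphi(u_k)-J_\varphi(\bar u)-\theta'D_{\rho'}(u_k,\bar u)\le|\varphi_k+q_k-\varphi|_B\to0.$$
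Hence $\|u_k-\bar u\|\le\min(a,\delta)$ for large $k$, and then $r_{\rho'}(u_k)<1$. Define
$$\varphi_k':=\varphi_k+q_k-\theta'p_{\rho'}(u_k,\bar u).$$
Then $\|\varphi_k'-\varphi_k\|_\infty\le a$. Lemma 5.2 and (5.1) show that $|\varphi_k'-\varphi|_B\to0$. The minimality of $u_k$ and (5.2) yield
$$J_{\varphi_k'}(u)\ge J_{\varphi_k'}(u_k)+\theta'D_{\rho'}(u,u_k)\qquad\forall u\in B. \tag{5.6}$$

It remains to prove (5.6) with $\|u-u_k\|^2/(2\Lambda)$ in place of $D_{\rho'}(u,u_k)$. For $\|u-\bar u\|\le\delta$, this follows from (5.3) and (5.5). For $\|u-\bar u\|>\delta$, we use that $u_k$ minimizes $J_{\varphi_k'}$ by (5.6). Together with (5.4), this gives
$$J_{\varphi_k'}(u)-J_{\varphi_k'}(u_k)\ge J_{\varphi_k'}(u)-J_{\varphi_k'}(\bar u)\ge\Big(\frac\theta{2\Lambda}-\frac{|\varphi_k'-\varphi|_B}{\delta^2}\Big)\|u-\bar u\|^2.$$
For such $u$, we also have $\|u-u_k\|\le(1+\|u_k-\bar u\|/\delta)\|u-\bar u\|$. Since $\theta'<\theta$, the right-hand side above is at least $\theta'\|u-u_k\|^2/(2\Lambda)$ for all large $k$, uniformly in $u$. ∎

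**Theorem 5.4 (Variational Principle with Continuous Perturbations).** *Let $\Phi$ satisfy* (O), *let $J$ be an objective on a closed subset of $B_{\Phi,M}$, and let $\varepsilon>0$. Then there is a $\varphi\in C_0(\Omega)$ with $\|\varphi\|_\infty\le\varepsilon$ such that $J_\varphi$ has a quadratic minimizer in $L^1(\Omega)$ with constant*
$$c=\frac{\varepsilon}{4(1+2I)(|\Omega|+M+1)}.$$

*Proof.* Put $\theta_0:=\varepsilon/(2+4I)$ and $\theta_n:=\frac12(1+2^{-n})\theta_0$. By Theorem 2.4, the function $J_q-\theta_0D_{\rho_0}(\cdot,0)$ has a minimizer $u_0$ for some $q$ with $\|q\|_\infty\le\theta_0$. Set $\varphi_0:=q-\theta_0p_{\rho_0}(u_0,0)$. Then $\|\varphi_0\|_\infty\le\varepsilon/2$, and $(\varphi_0,u_0)$ is a $\theta_0$-pair by (5.2) and (5.3).

Starting with $\chi_0:=0$, we construct $\theta_n$-pairs $(\varphi_n,u_n)$ and functions $\chi_n\in C_c(\Omega)$ such that
$$\|\varphi_n-\chi_n\|_\infty\le2^{-n-1}\varepsilon,\qquad\|\chi_{n+1}-\chi_n\|_\infty\le2^{-n-1}\varepsilon,\qquad\|u_{n+1}-u_n\|\le2^{-n-2}\varepsilon.$$
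Suppose that $\varphi_n,u_n,\chi_n$ are given. By Lusin's theorem, there are $\zeta_k\in C_c(\Omega)$ with $\|\zeta_k\|_\infty\le2^{-n-1}\varepsilon$ that converge in measure to $\varphi_n-\chi_n$. By (5.1), $|\chi_n+\zeta_k-\varphi_n|_B\to0$. We apply Lemma 5.3 to the sequence $(\chi_n+\zeta_k)_k$ with $\theta'=\theta_{n+1}$ and $a=2^{-n-2}\varepsilon$. For a large $k$, it yields the pair $(\varphi_{n+1},u_{n+1})$, and we put $\chi_{n+1}:=\chi_n+\zeta_k$.

The sequences $(\chi_n)$ and $(\varphi_n)$ converge uniformly to the same $\varphi\in C_0(\Omega)$, and $\|\varphi\|_\infty\le\varepsilon$. The sequence $(u_n)$ converges in $L^1(\Omega)$ to some $\bar u$. For every $u$,
$$J_{\varphi_n}(u)\ge J_{\varphi_n}(u_n)+\frac{\theta_0}{4\Lambda}\|u-u_n\|^2.$$
The claim follows by letting $n\to\infty$ and using the lower semicontinuity of $J$. ∎

### 5.2. Necessity: From the Convexity Constant to an Osgood Function

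Put $t_j:=2^{-j}|\Omega|$, and fix a partition of $\Omega$ into measurable sets $\Omega_j$, $j\ge1$, with $|\Omega_j|=t_j$. Define
$$\mathcal A(u):=\sum_{j\ge1}\sqrt{t_ju^*(t_j)},\qquad\tilde u:=\sum_{j\ge1}u^*(t_j)\mathbb 1_{\Omega_{j+1}}.$$
The monotonicity of $u^*$ gives $\tilde u^*\le u^*$ and
$$\frac12\mathcal A(u)\le\int_0^{|\Omega|}\sqrt{\frac{u^*(t)}t}\,\mathrm dt\le\mathcal A(u). \tag{5.7}$$
The square of this integral is the quasi-norm of $L^{1,1/2}(\Omega)$.

In the next proof, we exchange the same amount of mass across every step of a staircase function. The distances add up, whereas the first-order terms telescope.

**Proposition 5.5.** *Let $B$ be rearrangement invariant and $0<c<\kappa(B)$. Then $\mathcal A(u)\le7/\sqrt c$ for all $u\in B$.*

*Proof.* Fix $u\in B$, $n\in\mathbb N$ and $F>0$. Put $b_0:=0$ and, for $j\ge1$,
$$b_j:=u^*(t_j),\qquad d_j:=t_j(b_j-b_{j-1}),\qquad n_j:=\big\lfloor\sqrt{d_j/(4F)}\big\rfloor.$$
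Let $N:=\sum_{j\le n}n_j$. We claim that
$$cN^2F\le1. \tag{5.8}$$

We may assume that $N\ge1$. For each $j\le n$ with $n_j\ge1$, split $\Omega_{j+1}$ into $n_j$ pairs of sets, each set having measure $t_j/(4n_j)$. List all pairs in order of increasing $j$ as $(A_k,A_k')$, $k=1,\dots,N$. Set $s_0:=0$ and $s_k:=s_{k-1}+F/|A_k|$, and define
$$w:=\sum_{k=1}^N\big(s_{k-1}\mathbb 1_{A_k}+s_k\mathbb 1_{A_k'}\big),\qquad w':=\sum_{k=1}^N\big(s_k\mathbb 1_{A_k}+s_{k-1}\mathbb 1_{A_k'}\big).$$
Over the pairs in $\Omega_{j+1}$, the sequence $(s_k)$ rises by $4Fn_j^2/t_j\le b_j-b_{j-1}$. Hence $0\le w,w'\le\tilde u$, and so $w,w'\in B$.

All measures involved are rational multiples of $|\Omega|$. We can therefore partition $\Omega$ into finitely many cells of equal measure such that each $A_k$ and $A_k'$ is a union of cells. Let $E$ be the space of functions that are constant on the cells. Permutations of the cells act isometrically on $E$ and preserve $B\cap E$. Averaging over them, we obtain a permutation invariant, 1-Lipschitz, $c$-convex function $\Psi$ on $B\cap E$. In particular, $\Psi(w')=\Psi(w)$.

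At $w$, inequality (3.1) holds on $B\cap E$ with a functional represented by some $p\in E$ with $|p|\le1$. It remains valid if we average $p$ over the permutations that fix $w$. So we may assume that $p$ has a constant value $p_k$ on $\{w=s_k\}$. Then
$$\langle p,w'-w\rangle=F\sum_{k=1}^N(p_{k-1}-p_k)\ge-2F,\qquad\|w'-w\|=2NF.$$
Thus (3.1) gives $0\ge-2F+2cN^2F^2$, which is (5.8).

Letting $F\to0$ and then $n\to\infty$ in (5.8), we find $\sum_j\sqrt{d_j}\le2/\sqrt c$. Since $t_jb_j=\sum_{i\le j}2^{i-j}d_i$, it follows that
$$\mathcal A(u)\le\frac1{1-2^{-1/2}}\sum_i\sqrt{d_i}\le\frac7{\sqrt c}.\qquad∎$$

The space $L^{1,1/2}$ is not locally convex, and a *convex* bounded subset of it satisfies a stronger bound. The first step below is a change of density in the spirit of Maurey [7].

**Proposition 5.6.** *Let $B$ be rearrangement invariant and $\alpha:=\sup_{u\in B}\mathcal A(u)<\infty$. Then there is a Young function $\Phi$ satisfying* (O) *such that $\int_\Omega\Phi(|u|)\,\mathrm d\xi\le4\alpha$ for all $u\in B$.*

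*Proof.* **Step 1 (A Linear Bound).** For $m\in[0,\infty)^n$, put $u_m:=\sum_{j\le n}(m_j/t_j)\mathbb 1_{\Omega_j}$. The set $\mathcal S_n:=\{m\mid u_m\in B\}$ is non-empty, compact and convex. As $u_m^*(t_j)\ge m_j/t_j$, we have $\sum_j\sqrt{m_j}\le\alpha$ on $\mathcal S_n$.

Let $\bar m$ maximize $\sum_{j\le n}(m_j+4^{-j})^{1/2}$ over $\mathcal S_n$, and set
$$\omega_j:=(\bar m_j+4^{-j})^{-1/2}\in[(\alpha+1)^{-1},2^j].$$
The first-order optimality condition gives $\sum\omega_jm_j\le\sum\omega_j\bar m_j\le\sum\sqrt{\bar m_j}$ for $m\in\mathcal S_n$. Hence
$$\sum_{j\le n}\frac1{\omega_j}\le\alpha+1,\qquad\sum_{j\le n}\omega_jm_j\le\alpha\quad\forall m\in\mathcal S_n. \tag{5.9}$$
Since $\mathcal S_n\times\{0\}\subset\mathcal S_{n+1}$, a diagonal argument yields one positive sequence $(\omega_j)$ that satisfies (5.9) for all $n$.

**Step 2 (Monotone Coefficients).** Put $\hat\omega_j:=\max_{i\le j}\omega_i$, and let $m\in\mathcal S_n$. Split $\{1,\dots,n\}$ into the maximal intervals on which $\hat\omega$ is constant. If $T$ is such an interval and $i$ is its first index, then $\hat\omega=\omega_i$ on $T$, and $\bigcup_{j\in T}\Omega_j$ has measure at most $2t_i$.

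Replace $u_m$ on each of these unions by its mean value. The result belongs to $B$, because it is an average of rearrangements of $u_m$ obtained by permuting cells of measure $t_n$. On $\Omega_i$, it is at least $\sum_{j\in T}m_j/(2t_i)$. Thus $\mathcal S_n$ contains the vector with entry $\frac12\sum_{j\in T}m_j$ at the first index of each $T$ and zeros elsewhere. By (5.9),
$$\sum_{j\le n}\hat\omega_jm_j\le2\alpha\qquad\forall m\in\mathcal S_n. \tag{5.10}$$

**Step 3 (The Young Function).** Let $R>0$ bound the norm on $B$. Define $\Phi$ by $\Phi(0)=0$ and
$$\Phi'=\hat\omega_1\ \text{ on }(0,R/t_1),\qquad\Phi'=\hat\omega_j\ \text{ on }(R/t_{j-1},R/t_j),\quad j\ge2.$$
This is a Young function with $\Phi(s)\le\hat\omega_js$ for $s\le R/t_j$ and $\Phi(R/t_j)\ge\hat\omega_jR/(2t_j)$. Therefore
$$\int_{R/t_j}^{R/t_{j+1}}\frac{\mathrm ds}{\Phi(s)}\le\frac2{\omega_j},$$
and (O) follows from (5.9).

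For $u\in B$, we have $u^*(t_j)\le R/t_j$. The partial sums of $\tilde u$ belong to $B$, so (5.10) gives
$$\int_\Omega\Phi(|u|)\,\mathrm d\xi\le\sum_{j\ge1}t_j\Phi(u^*(t_j))\le2\sum_{j\ge1}\hat\omega_{j+1}t_{j+1}u^*(t_j)\le4\alpha.\qquad∎$$

### 5.3. The Characterization

The preceding results close a circle of implications.

**Theorem 5.7 (Osgood Criterion for Positive Curvature).** *Let $B\subset L^1(\Omega)$ be non-empty, closed, bounded, convex and rearrangement invariant. The following are equivalent.*

(i) *For every objective $J$ on $B$, the set of $\varphi\in C_0(\Omega)$ for which $J_\varphi$ has a quadratic minimizer in $L^1(\Omega)$ is dense in $C_0(\Omega)$.*

(ii) *For every non-empty closed convex $C\subset B$, every $\varphi$ in a dense subset of $C_0(\Omega)$ belongs to a supporting pair $(\bar u,\varphi)$ such that, for some $c>0$,*
$$Q_C^{\bar u,\varphi}(h)\ge c\|h\|^2\qquad\forall h\in\mathcal M(\Omega).$$

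(iii) *$B$ contains no nowhere curved compact convex set.*

(iv) *$B$ is bounded in $L^{1,1/2}(\Omega)$, that is,*
$$\sup_{u\in B}\int_0^{|\Omega|}\sqrt{\frac{u^*(t)}t}\,\mathrm dt<\infty.$$

(v) *There is a Young function $\Phi$ with*
$$\int_0^\infty\frac{\mathrm ds}{1+\Phi(s)}<\infty\qquad\text{and}\qquad\sup_{u\in B}\int_\Omega\Phi(|u|)\,\mathrm d\xi<\infty.$$

*Proof.* Applying (i) to indicator functions and using (2.1) gives (ii). Since $\widehat Q\ge Q$, (ii) implies (iii). If (iii) holds, then $\kappa(B)>0$ by Theorem 4.3, and (iv) follows from Proposition 5.5 and (5.7). By (5.7) and Proposition 5.6, (iv) implies (v). Finally, if (v) holds, we obtain (i) by applying Theorem 5.4 to $J_{\varphi_0}$ for arbitrary $\varphi_0\in C_0(\Omega)$. ∎

**Remark 5.8.**

(i) In the theorem of de la Vallée-Poussin, superlinear growth of $\Phi$ characterizes uniform integrability, which suffices for Stegall's principle. Theorem 5.7 shows that, to obtain quadratic growth, superlinearity has to be replaced precisely by (O).

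(ii) "Dense" cannot be improved to "residual". Let $B$ be the box and $J=0$. The set of $\varphi\in C_0(\Omega)$ with a quadratic minimizer of constant $1/n$ is closed, because the minimizer is an $n$-Lipschitz function of $\varphi$ on this set. It does not meet the dense subspace $C_c(\Omega)$, whose elements have several minimizers. So the good perturbations form a meager set.

(iii) No modulus of continuity can be prescribed for $\varphi$, even for subsets of the box. Let $V\subset C_0(\Omega)$ be an increasing union of compact sets $V_n$, for instance the set of all Hölder continuous elements. Choose measurable $\eta_n:\Omega\to\{-1,1\}$ with $|\langle\varphi,\eta_n\rangle|\le4^{-n}$ for $\varphi\in V_n$, and put
$$C:=\sum_{n\ge1}2^{-n}[-1,1]\,\eta_n.$$
For each $\bar u\in C$ and each $n$, one of the points $\bar u\pm2^{-n}\eta_n$ lies in $C$. Its squared distance to $\bar u$ is $4^{-n}|\Omega|^2$, whereas the value of $\varphi\in V_n$ changes by at most $8^{-n}$. Hence no $\varphi\in V$ has a quadratic minimizer on $C$.

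## 6. Consequences for No-Gap Second-Order Conditions

Let $C\subset L^1(\Omega)$ be closed. We call $J:C\to\mathbb R$ *regular* at $\bar u\in C$ if there are $J'(\bar u)\in C_0(\Omega)$ and a bounded bilinear form $J''(\bar u)$ on $\mathcal M(\Omega)$ with two properties. First, $h\mapsto J''(\bar u)h^2$ is weak-$\star$ sequentially continuous. Second,
$$J(\bar u+t_kh_k)=J(\bar u)+t_k\langle J'(\bar u),h_k\rangle+\tfrac12t_k^2J''(\bar u)h_k^2+o(t_k^2) \tag{6.1}$$
whenever $t_k\searrow0$, $(h_k)$ converges weak-$\star$, and $\bar u+t_kh_k\in C$. These are the requirements on $J$ in [3, Theorem 6.4].

The no-gap theorem [3, Theorem 4.5] characterizes local quadratic growth at a stationary point under the following non-degeneracy condition: for all such sequences with $\|h_k\|=1$ and weak-$\star$ limit zero,
$$\liminf_{k\to\infty}\Big(\frac{\langle J'(\bar u),h_k\rangle}{t_k}+\frac12J''(\bar u)h_k^2\Big)>0. \tag{NDC}$$
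Our results determine which a priori bounds guarantee that this hypothesis can be met.

**Theorem 6.1 (Range of the No-Gap Conditions).** *Let $B$ be as in Theorem 5.7.*

(i) *Suppose that the conditions of Theorem 5.7 hold. Let $C\subset B$ be closed, and let $J$ be a real-valued objective on $C$ that is regular at every point. Then, for a dense set of $\varphi\in C_0(\Omega)$, the function $J_\varphi$ has a unique global minimizer $\bar u$, satisfies* (NDC) *there, and*
$$Q_C^{\bar u,J'(\bar u)+\varphi}(h)+J''(\bar u)h^2\ge c\|h\|^2\qquad\forall h\in\mathcal M(\Omega)$$
*for some $c>0$.*

(ii) *Suppose that they fail. Then there is a non-empty compact convex $C\subset B$ with the following property. If $\bar u\in C$ is a local minimizer of any $J$ that is regular at $\bar u$, then both* (NDC) *and local quadratic growth in $L^1(\Omega)$ fail at $\bar u$.*

*Proof.* (i) Let $\bar u$ be a quadratic minimizer of $J_\varphi$ with constant $c$, as provided by Theorem 5.7(i). For sequences as in (6.1),
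$$\frac{2\langle J'(\bar u)+\varphi,h_k\rangle}{t_k}+J''(\bar u)h_k^2\ge c\|h_k\|^2+o(1).$$
Both assertions follow by passing to the limit.

(ii) By Theorems 5.7 and 4.3, $\kappa(B)=0$. Take $C$ from Proposition 4.2 with $X=\mathcal M(\Omega)$ and $Y=C_0(\Omega)$. Since $C$ is convex, $(\bar u,J'(\bar u))$ is a supporting pair. Proposition 4.2 gives a weak-$\star$ null sequence of unit vectors along which $\widehat Q_C^{\bar u,J'(\bar u)}$ tends to zero. A diagonal choice in Definition 2.2, followed by normalization, yields $t_k\searrow0$ and a weak-$\star$ null sequence of unit vectors $h_k$ with
$$\bar u+t_kh_k\in C,\qquad\frac{\langle J'(\bar u),h_k\rangle}{t_k}\to0.$$
As $J''(\bar u)h_k^2\to0$, (NDC) fails. Moreover, (6.1) gives $J(\bar u+t_kh_k)-J(\bar u)=o(t_k^2)$. ∎

We close with one example for each alternative.

**Example 6.2 (Pointwise State Constraints).** Consider the semilinear tracking problem of [3, Example 6.14] on a Lipschitz domain in dimension $d\le3$. Denote the state by $y_u$ and add a pointwise state constraint:
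$$C:=\{u\in L^\infty(\Omega,[-1,1])\mid y_u\le y_b\text{ in }\Omega\},\qquad y_b\in C(\bar\Omega).$$
Assume that $C\ne\emptyset$. This set is closed in $L^1(\Omega)$, but it need not be convex. The curvature functional of state-constrained sets was left for future work in [3].

The reduced objective is continuous and non-negative, and (6.1) is verified in [3, Example 6.14]. Its Hessian is weak-$\star$ sequentially continuous, since the linearized state operator maps weak-$\star$ convergent sequences in $\mathcal M(\Omega)$ to convergent sequences in $L^2(\Omega)$. Hence Theorem 6.1(i) applies. After adding a suitable, arbitrarily small term $\int_\Omega\varphi u\,\mathrm d\xi$ with $\varphi\in C_0(\Omega)$, the problem has a unique solution, and this solution satisfies the sufficient condition of [3, Theorem 4.4]. No constraint qualification and no assumption on the active set is needed.

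**Example 6.3 (Orlicz Balls and the Entropy).** The set $B_{\Phi,M}$ satisfies the conditions of Theorem 5.7 if and only if $\Phi$ itself satisfies (O). For the non-trivial direction, suppose that $B_{\Phi,M}\subset B_{\Phi_1,M_1}$, where $\Phi_1$ satisfies (O). Testing with $s\mathbb 1_A$, where $|A|=M/\Phi(s)$, gives $\Phi_1(s)\le(M_1/M)\Phi(s)$ for large $s$. Thus $\Phi$ satisfies (O) as well.

In particular, the unit ball of $L\log^\beta L$, $\beta>0$, contains a nowhere curved compact convex set exactly when $\beta\le1$.

The borderline case is instructive. For $\Phi(s)=(1+s)\log(1+s)-s$, we have $\Phi''(s)=1/(1+s)$. The Cauchy–Schwarz argument of Lemma 5.2 shows that the entropy $u\mapsto\int_\Omega\Phi(|u|)\,\mathrm d\xi$ is $c$-convex on $B_{\Phi,M}$ with respect to the $L^1$-norm for some $c>0$. It is also bounded there, and yet $\kappa(B_{\Phi,M})=0$. So Lipschitz continuity cannot be replaced by boundedness in Theorem 4.3. This distinction is invisible for unit balls of Banach spaces, where a bounded convex function is Lipschitz on every smaller concentric ball.

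## 7. Conclusion

The positive curvature of the box in $\mathcal M(\Omega)$ is shared, for a dense set of continuous normals, by every closed convex set that obeys an Osgood bound. No weaker rearrangement invariant bound has this effect. Below the threshold, there are compact convex sets on which no regular objective has quadratic growth.

Two questions remain open. First, we do not know whether the perturbations in Theorem 4.3 can always be taken from a predual, since Lemma 5.3 uses the lattice structure of $L^1(\Omega)$. Second, Theorem 5.7 concerns all subsets of $B$ at once, and an individual set that violates condition (v) may still have curved points. An intrinsic description of the nowhere curved sets would be desirable.
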